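# HAMILTONIAN CYCLES IN MARKOV DECISION PROCESSES WITH RANDOMLY PERMUTED TRANSITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Hamiltonian Cycle and Traveling Salesman Problems are constrained discounted problems for a deterministic Markov Decision Process with $N$ states. We study them when the costs are arbitrary and only the permutation that sends actions to next states is random. Equivalently, an adversary selects a cost matrix and then its columns are shuffled. Suppose that the finite costs are integers between $0$ and $2^K$, where $K=\lceil\exp((\ln N)^{3/4})\rceil$. We prove that, for every such matrix, a randomized algorithm finds an optimal directed tour in time $2^{N^{o(1)}}$ with probability $1-o(1)$, conditionally on the existence of a tour of finite cost. The algorithm builds its list of candidate policies without looking at the permutation, and it does not certify optimality. As a consequence, in every class of digraphs with loops allowed that is closed under permuting the heads of arcs, Hamiltonian cycles can be found in this time for almost all Hamiltonian members, however rare they are.

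*AMS subject classification.* Primary: 90C40. Secondary: 90C27, 05C45, 68W40.

*Key words.* Markov decision process, constraint, proper policy, Hamiltonian cycle, random permutation.

**1. Introduction.** Filar and Krass (1994) embedded the Hamiltonian Cycle Problem (HCP) in a Markov Decision Process (MDP). Feinberg (2000) showed that one constraint on a discounted reward singles out the Hamiltonian cycles among the deterministic policies, and he derived formulations of the HCP and of the Traveling Salesman Problem (TSP). One purpose of these embeddings was to obtain algorithms. Eshragh and Filar (2011) and Eshragh, Filar, Kalinowski, and Mohammadian (2020) proposed to sample from relaxations of Feinberg's formulation, in the hope of finding Hamiltonian cycles in random Hamiltonian graphs. Behind this proposal is a general question: when does a relaxation yield a short list of policies that contains a solution?

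An MDP keeps apart two kinds of data that a graph mixes together. Costs belong to state-action pairs, and transitions say where the actions lead. We let the costs be arbitrary and let action $a$ lead to state $\tau(a)$, where $\tau$ is a uniformly random permutation. The assignment relaxation does not depend on $\tau$, and each of its solutions is a tour with probability $1/N$. Chatterjee and Diaconis (2020) used a similar randomization to study mixing of Markov chains.

Bellmore and Malone (1971) argued from the probability $1/N$ that few assignments need to be examined. Their argument fails because the trials are dependent; see Lenstra and Rinnooy Kan (1978). Later work, beginning with Karp (1979), assumed independent random costs. For uniform costs Frieze and Sorkin (2007) solved the asymmetric TSP exactly in time $\exp(N^{1/2+o(1)})$ with high probability. Recent preprints report polynomial time for independent costs; see D'Ambrosio (2026) and arXiv:2612.33861. In their own model these results are stronger than ours, but they do not apply to the column permutations of a prescribed matrix. For those we know no earlier bound better than the worst-case bound $2^{O(N\log\log N/(\log N)^{1/8})}$ of arXiv:2612.29550; see also arXiv:2612.06420 for the HCP.

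We show that the random permutation alone lowers the exponent to $N^{o(1)}$. Let the costs be infinite or integers between $0$ and $2^K$, where $K=\lceil\exp((\ln N)^{3/4})\rceil$. This range contains all polynomially bounded nonnegative integers. We prove the following.

(i) From the costs alone one can compute, in randomized time $2^{N^{o(1)}}$, a list of policies that contains an optimal tour with probability $1-o(1)$, given that a tour of finite cost exists (Theorem 6.1).

(ii) The asymmetric TSP can be solved with this time and conditional probability for every distribution of such matrices that is invariant under column permutations (Theorem 6.2).

(iii) The same holds for the directed HCP in every class of digraphs, loops allowed, that is closed under permuting the heads of arcs. It also holds for the binomial random digraph of any density conditioned on being Hamiltonian (Corollary 6.3).

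The list in (i) cannot in general have polynomial size. The results are asymptotic, they do not cover the symmetric TSP, and the algorithm gives no certificate of optimality.

The proof locates the optimal policy with increasing precision. At each scale we show that, after the actions in a few states are fixed, the policies that cost no more than the optimum lie in a few small balls. Otherwise two of them would be tours, while the optimum can be made unique. We use several known tools: subtour generation (Dantzig, Fulkerson, and Johnson 1954), switchings, second moments for joining paths into a cycle (Cooper and Frieze 1994), ball growing (Awerbuch and Peleg 1990), and permanents modulo 4 for controlling parity (Björklund, Husfeldt, and Kaski 2022).

Section 2 describes the model. Section 3 shows that few cheap, well separated policies survive certain cycle constraints. Section 4 replaces these constraints by constraints on a few states. Section 5 computes the balls, and Section 6 treats the HCP and TSP.

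**2. Deterministic MDPs with Random Transitions.** The state space $I$ and the action set $A$ are copies of $\{1,\dots,N\}$. Action $a$ in state $i$ costs $c(i,a)$ and moves the process to $\tau(a)$, where $\tau:A\to I$ is a uniformly random bijection. An infinite cost marks an unavailable action.

A deterministic policy $\sigma:I\to A$ is *Hamiltonian* if $\tau\sigma$ is a cycle of length $N$. By Theorem 4.3 in Feinberg (2000), for any $\beta\in(0,1)$ this means that the trajectory starting at $i_0=1$ satisfies
$$\sum_{n=0}^\infty\beta^n\mathbf 1\{i_n=1\}=(1-\beta^N)^{-1}.\tag{2.1}$$
We consider the following problem.

**P:** Minimize $c(\sigma)=\sum_i c(i,\sigma(i))$ over deterministic policies subject to (2.1).

The discount factor plays no further role. Let $H$ be the event that **P** has a solution of finite cost, and let $c^*$ be its value. A bijective policy is called an *assignment*. Every Hamiltonian policy is an assignment of sign $\varepsilon(\tau)=(-1)^{N-1}\operatorname{sgn}\tau$. If some assignment has finite cost, then $P(H)\ge1/N$. The distance $d(\sigma,\sigma')$ is the number of states in which $\sigma$ and $\sigma'$ differ.

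A *link* is a pair (action, state). A *link set* $\rho$ is a partial injection from $A$ to $I$, regarded as a set of links. For $U\subseteq A$ we write $\tau^U$ for the restriction of $\tau$ to $A\setminus U$. An assignment $\sigma$ is *$\rho$-proper* if the partial map $\rho\sigma$ has no cycle. Thus $\sigma$ is $\tau^U$-proper if from every state the process eventually takes an action in $U$.

Call states and actions *free* if they do not occur in $\rho$. Start at a free state and apply $\sigma$ and $\rho$ alternately until a free action is reached. Trajectories from different free states are disjoint, so this defines a bijection $\sigma/\rho$ from free states to free actions, the *contraction* of $\sigma$. Three properties follow by following trajectories.

(a) If $\rho'$ is a link set on the free elements, then $(\sigma/\rho)/\rho'=\sigma/(\rho\cup\rho')$. Moreover, $\sigma$ is $(\rho\cup\rho')$-proper if and only if $\sigma$ is $\rho$-proper and $\sigma/\rho$ is $\rho'$-proper.

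(b) $d(\sigma/\rho,\sigma'/\rho)\le d(\sigma,\sigma')$.

(c) If $\rho\subseteq\tau$ and $\sigma$ is $\rho$-proper, then $\tau\sigma$ and $(\tau\setminus\rho)(\sigma/\rho)$ have the same number of cycles.

Given $\rho\subseteq\tau$, the rest of $\tau$ is a uniform bijection. So contraction produces a smaller model of the same kind, in which we keep the notation $\tau$.

Throughout, $N$ is sufficiently large and
$$K=\lceil\exp((\ln N)^{3/4})\rceil,\qquad L=\lceil(\ln N)^{1/4}\rceil .$$
Then $K=N^{o(1)}$, $K^L\ge N$, $4^L\le N$, and $(\ln N)^{O(L^2)}=K^{o(1)}$. All implied constants are absolute.

In Sections 3–5 we fix a real number $r$ with $K^{200}\le r\le N$ and set
$$s=r/K^2,\qquad u=\lfloor r/K^3\rfloor,\qquad m=\min\{N,\lceil200r\rceil\}.$$
We also fix a set $U_1$ of $m$ actions. A *$T$-packing* is a set of $T$ assignments whose pairwise distances lie in $[s,2r]$. Its cost is the largest cost of a member. Packings and costs always refer to the original assignments, even when we work with their contractions.

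**3. Packings of Proper Policies.** This section shows that a large packing of proper policies is likely to cost more than the optimal tour. We first check that contraction keeps policies apart.

**Lemma 3.1.** *Let $U_0$ be a set of $u$ actions and let $s\le d(\sigma,\sigma')\le2r$. With probability at least $1-\exp(-K^{100})$,*
$$d(\sigma/\tau^{U_0},\sigma'/\tau^{U_0})\ge(1-3/K)u.\tag{3.1}$$

**Proof.** Let $D$ be the set of actions whose preimages under $\sigma$ and $\sigma'$ differ. Condition on $\rho=\tau^{D\cup U_0}$. The preimage of an action under $\sigma/\rho$ is found by starting at its $\sigma$-preimage and applying $\sigma^{-1}\rho^{-1}$ as long as possible. This partial map is injective and is the same for $\sigma$ and $\sigma'$. Its values are not preimages of actions in $D$. Hence the two preimages of an action in $D$ still differ after contraction.

We may therefore assume that the model has size $M\in[s,3r]$ and that every action outside $U_0$ has two different preimages. Note that $1/(4K^3)\le u/M\le1/K$.

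Fix $a\in U_0$ and follow both policies backward from $a$. Each walk stops at the first state $i$ with $\tau^{-1}(i)\in U_0$. If the walks begin at the same state, they stop there with probability $u/M$, and otherwise they move to different states.

Once they are apart, reveal $\tau^{-1}$ along one walk and then along the other. Each revealed action is uniform among the unused ones. The probability that the walks meet within $K^4$ steps each is $O(K^8/M)$. The probability that one of them lasts longer without a meeting is at most $2(1-(u-1)/M)^{K^4}$. Both are $o(1/K)$. So the number $X$ of actions in $U_0$ whose walks end at the same state satisfies $EX\le2u/K$.

Exchanging two values of $\tau$ alters at most two walks of each policy, and so changes $X$ by at most 4. Azuma's inequality for the martingale that reveals $\tau$ one value at a time gives
$$P\{X\ge EX+u/K\}\le\exp\big(-(u/K)^2/(32M)\big)\le\exp(-K^{100}).\qquad\blacksquare$$

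**Lemma 3.2.** *In a model of size $u$, consider $N^2$ assignments of the same sign with pairwise distances at least $(1-3/K)u$. Condition on this sign being $\varepsilon(\tau)$. Then at least two of them are Hamiltonian with probability $1-O(1/K)$.*

**Proof.** Each assignment is Hamiltonian with probability $2/u$. By Boccara (1980), a permutation of $u$ points with cycle lengths $\ell_1,\ell_2,\dots$ can be written as a product of two $u$-cycles in
$$(u-1)!\int_0^1\prod_j\big((1-x)^{\ell_j}-(-x)^{\ell_j}\big)\,dx$$
ways. A factor with $\ell_j=1$ equals 1. A factor with $\ell_j\ge2$ has modulus at most $(x^2+(1-x)^2)^{\ell_j/2}\le e^{-\ell_jx(1-x)}$.

Apply this to $\sigma^{-1}\sigma'$, where $d(\sigma,\sigma')=d$. Both assignments are Hamiltonian with probability at most
$$\frac2u\int_0^1e^{-dx(1-x)}dx=\frac4{ud}\big(1+O(d^{-1/2})\big)=\frac4{u^2}\big(1+O(1/K)\big).$$
The number $X$ of Hamiltonian assignments thus has $EX\ge2N$ and $\operatorname{Var}X\le EX+O((EX)^2/K)$. Chebyshev's inequality completes the proof. ■

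In the model of size $m$, call a cycle *short* if its length is at most $k=K^4$. The next lemma allows repeated searches for short cycles.

**Lemma 3.3.** *In the model of size $m$, let $R$ be a set of at most $K^{20}$ links and let $\sigma_1,\dots,\sigma_t$ be assignments, $t\le K^{13}$. Let $\Omega$ consist of the bijections $\tau\supseteq R$ for which all short cycles of all $\tau\sigma_l$ use only links of $R$. Suppose that $\tau$ is uniform in $\Omega\ne\emptyset$ and that $\sigma$ is $R$-proper. Then the number $X$ of short cycles of $\tau\sigma$ satisfies*
$$P\{X=0\}\ge(ek)^{-3},\qquad P\{X\ge j\}\le(ek)^52^{-j}.$$

**Proof.** We regard cycles as cycles of actions. Let $F$ be the set of actions not in $R$, and let $\Omega_j=\{\tau\in\Omega:X=j\}$.

For $\tau\in\Omega_j$ choose a short cycle $C$ of $\sigma\tau$ and an action $a\in F\cap C$. Such an action exists because $\sigma$ is $R$-proper. Choose $a'\in F\setminus C$ that is not within $k$ steps of $a$, in either direction, on a cycle of any $\sigma_l\tau$. Exchange $\tau(a)$ and $\tau(a')$, and give this operation the weight $1/|F\cap C|$. At most $(2t+1)k\le|F|/2$ actions $a'$ are excluded. So the operations leaving $\tau$ have total weight at least $j|F|/2$.

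For each $\sigma_l$ the exchange either merges two long cycles or splits a long cycle into two long ones. For $\sigma$ it merges $C$ with another cycle. Hence the result $\tau'$ lies in $\Omega_{j-1}\cup\Omega_{j-2}$.

Conversely, $\tau'$, $a$, and $q=|F\cap C|\le k$ determine $a'$: it is the $q$th element of $F$ before $a$ on its cycle of $\sigma\tau'$. So the operations entering $\tau'$ have total weight at most $|F|\ln(ek)$. Therefore
$$j|\Omega_j|\le2\ln(ek)\,(|\Omega_{j-1}|+|\Omega_{j-2}|).$$
The polynomial $g(z)=\sum_j|\Omega_j|z^j$ satisfies $g'(z)\le2\ln(ek)(1+z)g(z)$ for $z\ge0$. Integration gives $g(1)\le(ek)^3g(0)$ and $g(2)\le(ek)^5g(1)$, which imply both claims. ■

**Theorem 3.4.** *Let $\mathcal Z$ be a fixed set of at most $\exp(K^{22})$ assignments of finite cost. Outside an event of probability $O(P(H)/K+N^{-3})$ the following holds. If **P** has a unique optimal solution, of finite cost, then there is $Q\subseteq U_1$ with $|Q|\le K^{20}$ such that every $N^6$-packing of $\tau^{U_1\setminus Q}$-proper members of $\mathcal Z$ of sign $\varepsilon(\tau)$ costs more than $c^*$.*

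**Proof.** Fix a set $U_0$ of $u$ actions. Let $\theta(U_0)$ be the least cost of an $N^2$-packing of $\tau^{U_0}$-proper members of $\mathcal Z$ of sign $\varepsilon(\tau)$. If there is none, put $\theta(U_0)=\infty$.

By Lemma 3.1, except with probability $e^{-K}$, (3.1) holds for all pairs in $\mathcal Z$ at distance in $[s,2r]$. Let $G$ be the event that this happens and $\theta(U_0)<\infty$. This event is determined by $\tau^{U_0}$ and $\varepsilon(\tau)$. Condition on these data, and suppose that $G$ holds. By (c) and Lemma 3.2, with probability $1-O(1/K)$ there are two Hamiltonian policies of cost at most $\theta(U_0)$. In particular $P(G)\le2P(H)$. So, outside an event of probability $O(P(H)/K)+e^{-K}$, uniqueness of the optimum implies
$$c^*<\theta(U_0).\tag{3.20}$$

Now condition on $\tau^{U_1}$ and contract. For each of the two signs, consider the $\tau^{U_1}$-proper members of $\mathcal Z$ with that sign, and perform the following rounds, starting from $R=\emptyset$.

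1. Take a cheapest $N^6$-packing $\mathcal P$ of those members whose contractions are $R$-proper, breaking ties by a fixed rule. If there is none, stop.
2. Choose a member of $\mathcal P$ uniformly at random. If it has no short cycle in the contracted model, stop. Otherwise add the links of all its short cycles to $R$.

Given the previous rounds, $\tau$ is uniform in a set $\Omega$ as in Lemma 3.3. Hence, with probability $1-o(N^{-3})$, the procedure stops within $K^{13}$ rounds and finds at most $K$ cycles in each. Then $|R|\le K^{18}$.

Let $Q$ be the set of actions in the final $R$ for the sign $\varepsilon(\tau)$. If the procedure stopped in step 1, the assertion holds vacuously. Suppose that it stopped in step 2.

The probability that in some round a member without short cycles is chosen, although $\mathcal P$ has fewer than $N^2$ such members, is at most $K^{13}N^{-4}$. So we may assume that the last packing has $N^2$ members without short cycles. Choose $U_0$ as an independent uniform $u$-subset of $U_1$. A long cycle misses $U_0$ with probability at most $e^{-ku/m}\le e^{-K/500}$. Thus, with probability $1-o(N^{-3})$, all these members are $\tau^{U_0}$-proper.

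By (3.20) the last packing then costs more than $c^*$. It is a cheapest packing of the kind described in the theorem. ■

**4. Reduction to Constraints on a Few States.** The condition in Theorem 3.4 involves almost all of $\tau$. We now replace it by properness with respect to a small link set, which need not be part of $\tau$.

Until Theorem 4.4 we work in a contracted model of size $n\le N$, with states and actions both named $1,\dots,n$. We fix a set $U$ of actions and integers $h,T\ge1$ with
$$|U|\ge160r,\qquad n\le2K|U|,\qquad K\le h\le K^{21}.\tag{4.1}$$
We also fix a collection $\mathcal G$ of contracted assignments, each of which moves at most $r$ points. Different members may have equal contractions. Packings in $\mathcal G$ are inherited from the original assignments.

A *thread* is a sequence of links $(z_0,z_1),\dots,(z_{\ell-1},z_\ell)$, $\ell\ge1$, in which $z_0,\dots,z_{\ell-1}$ are distinct and lie outside $U$. We allow $z_\ell=z_0$. The points $z_1,\dots,z_{\ell-1}$ are *interior*, and the link $(z_0,z_\ell)$ is the *summary* of the thread. A *system* is a set of threads without common links whose union is a link set. The summaries of its threads form a link set, the summary of the system.

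**Lemma 4.1.** *Let $R$ be a link set with no action in $U$, and let $\lambda$ be a set of $q\le|U|/2$ links. Given $R\subseteq\tau$, the expected number of systems contained in $\tau\setminus R$ with summary $\lambda$ is at most $(2/|U|)^q$.*

**Proof.** Put $n'=n-|R|\ge|U|$, and write $(x)_j$ for a falling factorial. Fix the lengths of the threads, with $j$ interior points in all. These points can be chosen in at most $(n'-|U|-q)_j$ ways, and each choice occurs with probability at most $1/(n')_{q+j}$. The product is at most $(1-|U|/n')^j/(n')_q$. Summing over the lengths gives $(n'/|U|)^q/(n')_q\le(2/|U|)^q$. ■

The next two proofs count records of a branching procedure. Suppose that in every step at least half of the members of a packing $\mathcal P$ allow the procedure to continue. Give each choice of a member the weight $2/|\mathcal P|$, and multiply weights along a record. Then the complete records have total weight at least 1. By Markov's inequality, the probability that this happens is at most the expected total weight.

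**Lemma 4.2.** *With probability at least $1-e^{-h/2}$ the following holds. If the $\tau^U$-proper members of $\mathcal G$ contain no $T$-packing, then there is a system of at most $2h$ threads, with union $R\subseteq\tau^U$, such that the $R$-proper members contain no $2T$-packing.*

**Proof.** If $X$ is the number of cycles of $\tau$, then $E2^X=n+1$. So $X\le h$ except with probability $(n+1)2^{-h}$. Start with the system of all cycles of $\tau^U$, each cut at its least point to form a thread.

Let $R$ be the union of the current system. If the $R$-proper members contain a $2T$-packing, take one by a fixed rule depending only on $R$. At least half of its members are not $\tau^U$-proper. Choose such a member $\sigma$ and a cycle of $\tau^U\sigma$.

This cycle uses links outside $R$. Divide them into maximal runs in which consecutive links are joined through a fixed point of $\sigma$. Every run has an end, because the cycles of $\tau^U$ are already in $R$. Add the runs to the system as new threads.

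If the assertion fails, we can continue until at least $h$ threads have been added. Before each step there are at most $2h$ threads. The last point $x$ of a new thread is either moved by $\sigma$ or is the first point of an old thread. So there are at most $r+2h\le2r$ possibilities for $x$. The next new thread on the cycle starts at $(\sigma/R)(x)$.

A step that adds $q$ threads therefore has $q\le2r$, and it has at most $(2r)^q$ possible summaries. By Lemma 4.1 it multiplies the expected weight by at most
$$2\,(4r/|U|)^q\le20^{-q}.$$
Summed over all possible initial sets of cycles $R_0$, the probabilities $P\{R_0\subseteq\tau\}$ give at most $n+1$. A total of $J$ new threads can be divided among the steps in at most $2^J$ ways. Hence the expected weight of complete records is at most $(n+1)\sum_{J\ge h}10^{-J}$. Since $h\ge K$, the two failure probabilities add up to less than $e^{-h/2}$. ■

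The threads may still be long. The next lemma removes most of their interior points.

**Lemma 4.3.** *With probability at least $1-e^{-h}$ the following holds. Let $R\subseteq\tau^U$ be the union of a system of at most $2h$ threads, and suppose that the $R$-proper members of $\mathcal G$ contain no $2T$-packing. Then for every $R$-proper assignment $\sigma^*$ there is a set $\lambda$ of at most $90h\ln N$ links such that $\sigma^*$ is $\lambda$-proper and the $\lambda$-proper members of $\mathcal G$ contain no $4T$-packing.*

**Proof.** Put $t=\lceil10h\ln N\rceil$ and $b=6h+8t$. Then $b\le90h\ln N\le K^{22}$. Suppose that the assertion fails for some system and some $\sigma^*$.

We refine the system by splitting threads at interior points. A split at $z$ replaces a link $(x,y)$ of the summary $\lambda$ by $(x,z)$ and $(z,y)$. It does not change $R$. We use two operations.

*Repair.* Suppose that $\lambda\sigma^*$ has a cycle. Since $R\sigma^*$ has none, some thread on this cycle has an interior point $z$ with $\sigma^*(z)\ne z$. Split at $z$.

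*Round.* Suppose that $\sigma^*$ is $\lambda$-proper and $|\lambda|\le b$. Then the $\lambda$-proper members contain a $4T$-packing. Take one by a fixed rule depending only on $\lambda$. At least half of its members are not $R$-proper. Choose such a member $\sigma$.

A cycle of $R\sigma$ cannot consist of whole threads, because $\sigma$ is $\lambda$-proper. So it contains a state $x$ with $\sigma(x)\ne x$ such that at least one of $x,\sigma(x)$ is interior. Split at whichever of these two points are interior. If $x$ is not interior, it is the last point of a thread. If $\sigma(x)$ is not interior, it is the first point of a thread.

We show that few repairs are needed. Form a digraph on the threads, with an arc from one thread to another when $\sigma^*$ maps the last point of the former to the first point of the latter. Its components are paths and cycles. Let $\Phi$ be the number of paths plus twice the number of cycles. Initially $\Phi\le4h$.

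A split at a fixed point of $\sigma^*$ leaves $\Phi$ unchanged. Any other split cuts one component and creates at most two new arcs, so it increases $\Phi$ by at most 3.

A repair first turns a cycle into a path, which lowers $\Phi$ by 1. The end of this path is not joined to its own beginning, since $\sigma^*(z)\ne z$. Thus the new arcs either only merge paths, or one of them merges two paths and the other closes the result into a cycle. In each case the repair lowers $\Phi$ by at least 1.

Consequently, $t$ rounds need at most $4h+6t$ repairs, and there are never more than $b$ threads. So $t$ rounds can be performed.

A record consists of the initial summary, the chosen members, and the splits of the summary. It does not list $\sigma^*$ or the remaining interior points. By Lemma 4.1, its final summary $\lambda$ is realized in $\tau$ with probability at most $(2/|U|)^{|\lambda|}$. We charge a factor $2/|U|$ to each split.

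There are at most $2N^{4h}$ initial summaries and at most $2^{4h+7t+1}$ orders of the operations. A repair is specified by a link and a point, so it contributes at most $bn\cdot2/|U|\le4bK$.

Given $\sigma$, a round with two splits is specified by $x$ and two links. A round with one split is specified by the side that is not interior, an existing endpoint, and one link. Including the weight of the choice of $\sigma$, a round contributes at most
$$2\Big(b^2n\Big(\frac2{|U|}\Big)^2+2b^2\frac2{|U|}\Big)\le\frac{24b^2K}{|U|}.$$
The expected total weight is therefore at most
$$4\,(8bKN)^{4h}\Big(2^7(4bK)^6\,\frac{24b^2K}{|U|}\Big)^t\le4(2N^2)^{4h}e^{-t}\le e^{-h}.$$
Here we used $4bK\le N$ and $|U|\ge K^{200}\ge2^{26}b^8K^7$. ■

We return to the model of size $N$.

**Theorem 4.4.** *Let $v\ge K^{20}$ and $w=v(\ln N)^{3L}\le K^{21}$. Fix at most $e^v$ sets of assignments, each contained in a ball of radius $r$. With probability at least $1-e^{-K}$ the following holds for each of these sets $\mathcal G$, each $Q\subseteq U_1$ with $|Q|\le v$, and each $\tau^{U_1\setminus Q}$-proper assignment $\sigma^*$.*

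*If the $\tau^{U_1\setminus Q}$-proper members of $\mathcal G$ contain no $N^6$-packing, then there is a set $\lambda$ of at most $w$ links such that $\sigma^*$ is $\lambda$-proper and the $\lambda$-proper members of $\mathcal G$ contain no $N^7$-packing.*

**Proof.** Fix sets $U_1\subset U_2\subset\dots\subset U_J=A$ with $J\le L$ and $|U_{l+1}|\le K|U_l|$. If $J>1$, then $|U_1|\ge200r$. Put $w_l=v(\ln N)^{3(l-1)}$.

We construct sets $\lambda_l$ of at most $w_l$ links, with actions in $U_l$ and states in $\tau(U_l)$, that have two properties:

- $\sigma^*$ is $(\tau^{U_l}\cup\lambda_l)$-proper;
- the $(\tau^{U_l}\cup\lambda_l)$-proper members of $\mathcal G$ contain no $4^{l-1}N^6$-packing.

For $\lambda_1$ take the restriction of $\tau$ to $Q$. The set $\lambda_J$ will prove the theorem.

For the step from $l$ to $l+1$, fix $\mathcal G$ and a possible value $\lambda$ of $\lambda_l$. Condition on the event that $\tau^{U_l}$ uses no state of $\lambda$, and on $\tau^{U_{l+1}}$. Contract by $\rho=\tau^{U_{l+1}}\cup\lambda$, and let $U$ consist of the actions of $U_l$ that are not in $\lambda$.

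The links in $\tau^{U_l}\setminus\tau^{U_{l+1}}$ form a uniform injection into the free states. So they are distributed as $\tau^U$ in the contracted model. Rename the actions so that the contraction of the center of the ball is the identity. By (b), the contraction of each member of $\mathcal G$ moves at most $r$ points.

Condition (4.1) holds with $h=\lceil10w_l\ln N\rceil$. Apply Lemmas 4.2 and 4.3, whose conclusions involve only $\tau^U$, to the contractions of the $\rho$-proper members of $\mathcal G$ with $T=4^{l-1}N^6$. They provide a link set $\lambda'$. By (a), $\lambda_{l+1}=\lambda\cup\lambda'$ has both properties, and its size is at most $w_l+90h\ln N\le w_{l+1}$.

There are at most $e^v\cdot2N^{2w_l}$ pairs $(\mathcal G,\lambda)$, and each fails with probability at most $2e^{-h/2}$. A union bound over these pairs and over $l$ completes the proof. ■

**5. Covering a Set of Policies by Balls.** For an assignment $\sigma_0$, an integer $\theta$, and a sign $\varepsilon$, let
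$$\mathcal F(\sigma_0,\theta,\varepsilon)=\{\sigma:\ d(\sigma,\sigma_0)\le r,\ c(\sigma)\le\theta,\ \operatorname{sgn}\sigma=\varepsilon\}.$$
For a partial injection $W$ from states to actions, $\mathcal F_W$ denotes the members of this set that extend $W$.

We use two known results.

- The permanent of an $N\times N$ matrix of univariate integer polynomials can be computed modulo 4 in time polynomial in $N$, the degrees, and the lengths of the coefficients (Björklund and Husfeldt 2019).
- If the elements of an $M$-set get independent uniform weights from $\{1,\dots,B\}$, then any given nonempty family of subsets has a unique lightest member with probability at least $1-M/B$. This is the isolation lemma of Mulmuley, Vazirani, and Vazirani (1987).

**Lemma 5.1.** *Let the finite costs be integers in $[0,2^{2K}]$. A randomized algorithm running in time $\exp(K^{O(1)})$ returns a set $Z$ of at most $N^7$ assignments with the following property. If $\mathcal F_W$ contains no $N^7$-packing, then with probability at least $1-2^{-N}$ every member of $\mathcal F_W$ is within distance $r/K$ of $Z$.*

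**Proof.** We build $Z\subseteq\mathcal F_W$ one member at a time, keeping all pairwise distances greater than $s$, and stop if $|Z|=N^7$. It suffices to give a search step that finds a member farther than $s$ from $Z$ whenever some member is farther than $Ks=r/K$ from $Z$.

Put $j=\lfloor\log_5K\rfloor$ and $\kappa=N^{7/j}=e^{O(L)}$. Write $B(z,\gamma)$ for a closed ball, and start with $Z'=Z$. Since $|Z'|\le\kappa^j$, each $z\in Z'$ has a radius $\gamma_z\in\{s,5s,\dots,5^{j-1}s\}$ with
$$|Z'\cap B(z,5\gamma_z)|\le\kappa\,|Z'\cap B(z,\gamma_z)|.$$
Scan $Z'$ in decreasing order of radii. Keep $z$ if $d(z,z')>2\gamma_z+2\gamma_{z'}$ for all previously kept $z'$.

The kept balls $B(z,2\gamma_z)$ are disjoint, and the kept balls $B(z,5\gamma_z)$ cover $Z'$. So the kept balls $B(z,\gamma_z)$ contain at least $|Z'|/\kappa$ points of $Z'$. Remove these points and repeat. After $q\le7\kappa\ln N+1\le K$ repetitions $Z'$ is empty.

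Let $\mathcal B_l$ be the family of kept balls $B(z,2\gamma_z)$ in repetition $l$, and set
$$g=\prod_{l=1}^q\Big(1-\sum_{B\in\mathcal B_l}\mathbf 1_B\Big).$$
This function takes the values 0 and 1. It vanishes within distance $s$ of $Z$ and equals 1 beyond distance $Ks$. Its expansion has at most $N^{7q}$ terms. Up to sign, each term is the indicator of an intersection of at most $q$ balls.

Give the state-action pairs independent uniform weights in $\{1,\dots,2N^2\}$. The weight of $\sigma$, its cost, and its distances to $q+1$ given assignments are sums of integers attached to the pairs $(i,\sigma(i))$. Encode these integers as digits, in a sufficiently large base, of an exponent of one variable $x$. Form the matrix of these powers of $x$, with zeros at pairs that have infinite cost or conflict with $W$. Its degrees are $\exp(K^{O(1)})$.

The polynomial $(\operatorname{per}+\,\varepsilon\det)/2$ of this matrix enumerates the assignments of sign $\varepsilon$. It can be computed modulo 2 from the permanent and the determinant modulo 4. By summing over the expansion of $g$ we obtain, for every weight, the parity of the number of members of $\mathcal F_W$ that have this weight and $g=1$.

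If there is a member with $g=1$, then with probability at least $1/2$ the lightest one is unique. Its weight is then the least weight with odd parity. A pair belongs to it exactly when deleting that pair changes this parity. We verify each candidate and make $2N$ independent attempts in each search step. The total probability of error is at most $N^72^{-2N}\le2^{-N}$. ■

**6. HCP and TSP.** We now combine the previous three sections.

**Theorem 6.1.** *There is a randomized algorithm that receives only a matrix $c$ with entries in $\{0,1,\dots,2^K\}\cup\{\infty\}$, runs in time*
$$\exp(K^{O(1)})=2^{N^{o(1)}},$$
*and returns a list of assignments with the following property. If $c$ has an assignment of finite cost then, conditionally on $H$, the list contains an optimal solution of **P** with probability $1-O(L/K)$.*

**Proof.** Replace each finite $c(i,a)$ by $N^5c(i,a)+\xi(i,a)$, where the $\xi(i,a)$ are independent and uniform in $\{1,\dots,N^3\}$. An optimal solution for the new costs is optimal for the old ones. For each $\tau\in H$ it is unique with probability at least $1-1/N$, by the isolation lemma. From now on $c$ denotes the new costs, and $\theta$ ranges over the integers in $[0,N2^{2K}]$.

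Set
$$r_j=N/K^j,\qquad v_j=K^{20}(\ln N)^{(3L+2)j},\qquad w_j=v_j(\ln N)^{3L}.$$
Let $\mathcal L_0$ consist of one arbitrary assignment. While $r_j\ge K^{200}$, apply Lemma 5.1 with $r=r_j$ to all triples $(\sigma_0,\theta,\varepsilon)$ with $\sigma_0\in\mathcal L_j$ and to all $W$ with $|W|\le w_j$. Let $\mathcal L_{j+1}$ be the union of the outputs. When $r_j<K^{200}$, return all assignments within distance $r_j$ of $\mathcal L_j$.

There are at most $L$ levels, and $v_j,w_j\le K^{21}$ at all of them. By induction the number of triples at level $j$ is at most $e^{v_j}$, because
$$|\mathcal L_{j+1}|\le e^{v_j}\cdot2N^{2w_j}\cdot N^7\quad\text{and}\quad v_{j+1}=w_j(\ln N)^2.$$
The last enumeration multiplies the size of the list by at most $N^{2K^{200}+1}$. This proves the time bound. There are $2^{o(N)}$ calls of Lemma 5.1, so with probability $1-o(1/N)$ none of them errs.

Condition on $\xi$ and on all random choices of the algorithm, and suppose that no call errs. The lists are now fixed, while $\tau$ is still uniform.

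Consider a level $j$ and put $r=r_j$. For every triple and every set $\lambda$ of at most $w_j$ links, select an $N^7$-packing of $\lambda$-proper members of $\mathcal F(\sigma_0,\theta,\varepsilon)$, if there is one. Let $\mathcal Z$ be the union of the selected packings. It does not depend on $\tau$, and $|\mathcal Z|\le\exp(K^{22})$.

Apply Theorem 3.4 to $\mathcal Z$. Apply Theorem 4.4, with $v=v_j$, to the sets $\mathcal F(\sigma_0,\theta,\varepsilon)\cap\mathcal Z$. Since $P(H)\ge1/N$, the exceptional events have total probability $O(P(H)/K)$. Suppose that they do not occur, that **P** has a unique optimal solution $\sigma^*$ of finite cost, and that $d(\sigma^*,\sigma_0)\le r_j$ for some $\sigma_0\in\mathcal L_j$.

Put $\mathcal F=\mathcal F(\sigma_0,c^*,\varepsilon(\tau))$, so that $\sigma^*\in\mathcal F$. Theorem 3.4 gives a set $Q$ such that the $\tau^{U_1\setminus Q}$-proper members of $\mathcal F\cap\mathcal Z$ contain no $N^6$-packing. The policy $\sigma^*$ is $\tau^{U_1\setminus Q}$-proper, because it is Hamiltonian and $Q\ne U_1$.

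Theorem 4.4 then gives a set $\lambda$ of at most $w_j$ links such that $\sigma^*$ is $\lambda$-proper and the $\lambda$-proper members of $\mathcal F\cap\mathcal Z$ contain no $N^7$-packing. By the definition of $\mathcal Z$, neither do the $\lambda$-proper members of $\mathcal F$.

Let $W$ be the restriction of $\sigma^*$ to the states of $\lambda$. Any cycle of $\lambda\sigma$ lies within these states, so every member of $\mathcal F_W$ is $\lambda$-proper. Hence $\mathcal F_W$ contains $\sigma^*$ and contains no $N^7$-packing. By Lemma 5.1, $\sigma^*$ is within distance $r_{j+1}$ of $\mathcal L_{j+1}$.

Since $r_0=N$, induction on $j$ shows that $\sigma^*$ is in the returned list. The exceptional events of all levels, the errors of Lemma 5.1, and the failure of uniqueness together have probability $O(P(H)L/K)$. ■

In the asymmetric TSP one is given a matrix $C$ and seeks a cyclic permutation $\pi$ that minimizes $\sum_iC(i,\pi(i))$.

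**Theorem 6.2.** *Let $C$ be a random $N\times N$ matrix with entries in $\{0,1,\dots,2^K\}\cup\{\infty\}$ whose distribution is invariant under permutations of columns. Suppose that a tour of finite cost exists with positive probability. A randomized algorithm that does not depend on the distribution runs in time $2^{N^{o(1)}}$ and, conditionally on the existence of such a tour, finds an optimal tour with probability $1-O(L/K)$.*

**Proof.** Draw an independent uniform $\tau$ and set $c(i,a)=C(i,\tau(a))$. By invariance, the distribution of $c$ given $\tau$ does not depend on $\tau$. So $c$ and $\tau$ are independent. The map $\sigma\mapsto\tau\sigma$ sends Hamiltonian policies to tours and preserves costs.

Run the algorithm of Theorem 6.1 on $c$ and return the cheapest tour obtained from its list. For each $c$, the probability that $H$ holds and the algorithm fails is $O(L/K)P(H\mid c)$. Averaging over $c$ completes the proof. ■

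For real entries in $[0,1]$, rounding gives a tour within $N2^{-K}$ of the optimum, with the same time and probability.

To permute the heads of a digraph by $\pi$ means to replace each arc $(i,j)$ by $(i,\pi(j))$.

**Corollary 6.3.** *A randomized algorithm running in time $2^{N^{o(1)}}$ finds a Hamiltonian cycle with probability $1-O(L/K)$ in each of the following cases:*

*(i) the input is a uniformly chosen Hamiltonian member of a class of digraphs on $\{1,\dots,N\}$, loops allowed, that is closed under permuting heads and has a Hamiltonian member;*

*(ii) the input has each possible arc independently with an arbitrary probability $p=p(N)>0$, and is conditioned on being Hamiltonian.*

**Proof.** Give arcs the cost 0 and other pairs the cost $\infty$. In case (i), apply Theorem 6.2 to the uniform distribution on the whole class. In case (ii), apply it to the matrix with $N^2$ independent entries. Diagonal entries do not affect tours, so the algorithm may be run on any input after these entries are drawn with probability $p$. They may also be omitted. Indeed, given $C$ with an infinite diagonal, the algorithm can try the diagonal distributions with $p=j/N^4$, $j=0,\dots,N^4$, and one of them is within total variation distance $N^{-3}$ of the correct one. ■

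With loops allowed, examples in (i) are the digraphs with any prescribed number of arcs, the $d$-regular digraphs, and the digraphs with prescribed out-degrees and a prescribed multiset of in-degrees. The head permutations of any single digraph also form such a class.

Finally, the list in Theorem 6.1 cannot have polynomial size. Let $c(i,a)=\mathbf 1\{i\ne a\}$, and suppose that $\tau$ has $z\ge2$ cycles. A Hamiltonian policy must move a point in each of these cycles, and one point in each suffices. So an optimal policy moves exactly one point of every cycle.

For a given set of $z$ points, the number of permutations with exactly one of these points in each cycle is $z(z+1)\cdots(N-1)$. A fixed policy that moves $z$ points is therefore optimal with probability at most $1/(N(z-1)!)$. Since $z\ge\frac12\ln N$ with probability $1-o(1)$, every list that is independent of $\tau$ and succeeds with probability at least $1/2$ has size $N^{\Omega(\ln\ln N)}$. We do not know whether quasi-polynomial lists always suffice, or whether an algorithm that uses $\tau$ during its search can run in polynomial time.
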